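# A Short Proof of the Limits of Proper Learnability of DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillaipakkamnatt and Raghavan have shown that, under complexity-theoretic assumptions, DNF formulas with few terms cannot be properly learned in the exact model or in the PAC model with membership queries. We derive their theorem, for both models, from one formula attached to a directed graph and one short counting lemma. In the exact model the proof needs no complexity assumption and gives more: properly learning $3k$-term DNF formulas takes at least $2^k-1$ queries, so polynomial-time proper learning is impossible beyond $O(\log n)$ terms. Their results for read-thrice DNF formulas follow from the same formula.

**Keywords:** Proper learning, DNF formulas, membership queries, equivalence queries

## 1. Introduction

### 1.1. The problem

A proper learner for $m$-term DNF formulas may use only hypotheses with at most $m$ terms. Bshouty, Goldman, Hancock, and Matar (1993) gave such a learner, using membership and equivalence queries, that runs in polynomial time for $m\le\sqrt{\log n}$, where $n$ is the number of variables. How much larger can $m$ be?

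Pillaipakkamnatt and Raghavan (1996) answered with a trade-off: the more terms a proper learner can handle, the faster an NP-complete problem can be solved. Under successively stronger assumptions, this excludes $n^\alpha$, $2^{\sqrt{\log n}}$, and $\log^c n$ terms.

### 1.2. Earlier work

The original proof encodes exact cover in a Boolean function and classifies all its prime implicants. It then needs an equivalence tester for the exact model and a second case analysis for the PAC model.

Another route is the hardness of minimizing a DNF formula given its truth table. The simplified proof of Allender, Hellerstein, McCabe, Pitassi, and Saks (2008), which builds on Gimpel (1965), embeds a covering problem in a partial function and then removes the undefined values with a gadget. Feldman (2006) used inapproximability results to prove that PAC learning with membership queries stays hard even with polynomially larger DNF hypotheses.

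The closest earlier result for the exact model is due to Hellerstein and Raghavan (2005). They proved, with no complexity assumption, that $\log^{3+\epsilon}n$-term and read-thrice DNF formulas cannot be properly learned with polynomially many queries. They also showed that polynomially many queries suffice for $\log n$ terms.

Our formula combines two ideas from the study of Horn formulas. Its first group of terms corresponds to the dependencies with which Lucchesi and Osborn (1978) reduce vertex cover to finding a minimum key. Its second group corresponds to the extra variable, implying many others, that is used in hardness proofs for Horn minimization (Ausiello, D'Atri & Saccà, 1986; Bhattacharya et al., 2010; see Hellerstein & Kletenik, 2013, Section 5.2). Reading a cover off a consistent hypothesis is also standard (Haussler, 1988), and Koch, Strassle, and Tan (2023) use vertex cover against query learners for decision trees.

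What we add is a direct count of terms for this combination (Lemma 1), and a graph for which that count gives an exponential query bound (Theorem 1).

### 1.3. Our results

An instance of X3C3 consists of a set of $3q$ elements and $3q$ triples of elements, with each element in three triples. The question is whether $q$ of the triples partition the set. For a function $f$, let $f^{-1}(s)$ be the least integer $j\ge0$ with $f(j)\ge s$, or $\infty$ if there is none. Put
$$N(q)=\max\{6q,\ f^{-1}(13q)\}.$$
Let $\mathcal D_f$ be the class of DNF formulas with at most $f(n)$ terms on $n$ variables.

**MAIN THEOREM** (Pillaipakkamnatt & Raghavan, 1996, Theorems 5 and 7). *Suppose that whether $f(j)\ge s$ can be decided in time polynomial in $j$ and $s$.*

*(a) If $\mathcal D_f$ is properly learnable in the exact model, then X3C3 is in* $\mathrm{DTIME}(\mathrm{poly}(N(q)))$.

*(b) If $f$ is nondecreasing and $\mathcal D_f$ is properly learnable in the extended PAC model, then X3C3 is in* $\mathrm{RTIME}(\mathrm{poly}(N(q)))$.

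This statement makes two conventions of the original explicit. First, the conclusion is written there as a bound $\mathrm{poly}(\max(n,f^{-1}(13n/6)))$ for NP, where the proof sets $n=6q$. Thus $n$ measures the instance after its reduction to X3C3. Second, the original padding argument takes $f(N(q))\ge13q$ for granted, and this is our only use of monotonicity.

We prove the Main Theorem through the following results.

1. If $\mathcal D_f$ is properly learnable in the exact model, then $f(n)=O(\log n)$. This implies (a), and it improves the unconditional bound of $\log^{3+\epsilon}n$ terms to any $\omega(\log n)$.
2. A proper PAC learner for $r+k$ terms decides whether an $r$-vertex graph has a vertex cover of size at most $k$. This implies (b).

Neither proof involves prime implicants, equivalence testing, or partial functions. The only outside result we use is the NP-completeness of vertex cover (Karp, 1972), and the Main Theorem does not need even that.

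Section 2 fixes definitions, and Section 3 gives the formula and the lemma. Sections 4 and 5 prove (a) and (b). Section 6 treats read-thrice formulas.

## 2. Definitions and Terminology

A *term* is a conjunction of literals, and a literal is *positive* if it is not negated. We write $\mathcal D_{m,n}$ for the DNF formulas with at most $m$ terms on $n$ variables. A DNF formula is *read-thrice* if no variable occurs in it more than three times. RTIME denotes randomized time with one-sided error.

In the *exact model*, a deterministic learner must output a formula equivalent to an unknown target. A *membership query* returns the value of the target on a chosen assignment. An *equivalence query* submits a hypothesis, and returns either "Yes" or an assignment on which the hypothesis is wrong.

In the *extended PAC model*, the learner has membership queries and labeled examples drawn from an arbitrary distribution. Given $\epsilon$ and $\delta$, it must output, with probability at least $1-\delta$, a hypothesis whose error under that distribution is at most $\epsilon$.

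The class $\mathcal D_f$ is *properly learnable* if one algorithm, for all $n$ and all $m\le f(n)$, learns every target in $\mathcal D_{m,n}$ using only hypotheses in $\mathcal D_{m,n}$. Its time must be polynomial in $m$ and $n$, and in the PAC model also in $1/\epsilon$ and $1/\delta$. We allow the learner to know $m$, which only strengthens negative results. Proper learning of read-thrice DNF formulas is defined likewise, with read-thrice targets and hypotheses.

## 3. The General Technique

We attach to a graph a function whose DNF representations must spend one term on each vertex. The remaining terms must then name a set of vertices that meets every cycle.

Let $G$ be a directed graph without loops on a set $V$ of $r$ vertices. A *sink* of $S\subseteq V$ is a vertex of $S$ with no arc to a vertex of $S$. Call $S$ *sinkless* if it is nonempty and has no sink.

Take a variable $x_v$ for each vertex and one more variable $y$. Let $(S,b)$ be the assignment in which $y=b$, and $x_v=1$ exactly for $v\in S$. For $W\subseteq V$ define
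$$g_W\;=\;\bigvee_{v\in V}\Big(x_v\wedge\bigwedge_{u:\,v\to u}\overline{x}_u\Big)\ \vee\ \bigvee_{w\in W}(y\wedge x_w),\qquad\qquad g=g_V .$$
The formula $g_W$ has $r+|W|$ terms. It accepts $(S,b)$ if and only if either $S$ has a sink, or $b=1$ and $S$ meets $W$. Hence:

> $(\ast)$ $g_W$ and $g$ differ exactly on the assignments $(S,1)$ with $S$ sinkless and disjoint from $W$.

For a family $\mathcal S$ of sinkless sets, define the sample
$$X(\mathcal S)=\{(S,b):\ b\in\{0,1\},\ \text{and } |S|\le1 \text{ or } S\in\mathcal S\}.$$
If there are more than $r+1$ variables, then $g_W$ ignores the extra ones and the sample sets them to $0$.

**LEMMA 1.** *If a DNF formula $h$ with at most $r+k$ terms agrees with $g$ on $X(\mathcal S)$, then some set of at most $k$ vertices meets every member of $\mathcal S$.*

**Proof:** Call a term *mixed* if it contains the positive literal $y$ and some positive literal $x_v$. For each vertex $v$, the formula $h$ accepts $(\{v\},0)$ and rejects $(\emptyset,0)$, so it has a term whose only positive literal is $x_v$. These $r$ terms are distinct and not mixed. Thus at most $k$ terms are mixed.

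Choose one positive literal $x_v$ from each mixed term, and let $W$ be the set of chosen vertices. Given $S\in\mathcal S$, let $t$ be a term of $h$ that accepts $(S,1)$. Since $h$ rejects both $(S,0)$ and $(\emptyset,1)$, the term $t$ is mixed. Its chosen vertex lies in $S$, because $t$ accepts $(S,1)$. So $W$ meets $S$. ∎

## 4. Proper Exact Learning of $m$-term DNF Formulas

We choose $G$ so that $g$ needs more than $3k$ terms, yet $3k$ terms suffice if any one of $2^k$ values of $g$ is changed. A standard adversary (Angluin, 1988; Hellerstein et al., 1996) then forces the learner to search for the changed value.

**THEOREM 1.** *Let $k\ge2$ and $n\ge2k+1$. An exact learner for $\mathcal D_{3k,n}$ whose hypotheses have at most $3k$ terms asks at least $2^k-1$ queries on some target.*

**Proof:** Arrange $k$ disjoint pairs of vertices around a circle, so that $r=2k$. Give each vertex an arc to its partner and to both vertices of the next pair. A *transversal* is a set containing exactly one vertex of each pair. Every pair and every transversal induces a directed cycle, and so is sinkless.

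A set of at most $k$ vertices that meets every pair is a transversal, and then it misses the complementary transversal. By Lemma 1, no formula with at most $3k$ terms is equivalent to $g$.

Now let $W$ be one of the $2^k$ transversals. Its complement induces a single directed cycle, so $V\setminus W$ is the only sinkless set disjoint from $W$. By $(\ast)$, the $3k$-term formula $g_W$ differs from $g$ only at $(V\setminus W,1)$. These $2^k$ formulas are therefore pairwise inequivalent, and on any assignment at most one of them differs from $g$.

Answer each membership query according to $g$. Answer each equivalence query with an assignment on which the hypothesis differs from $g$. Every answer is valid for all but at most one of the targets $g_W$. After fewer than $2^k-1$ queries, two targets remain consistent with all the answers, so the learner cannot yet stop. ∎

**COROLLARY 1.** *If $\mathcal D_f$ is properly learnable in the exact model, then $f(n)=O(\log n)$. In particular, proper exact learning is impossible for $n^\alpha$ terms ($\alpha>0$), for $2^{\sqrt{\log n}}$ terms, and for $\log^c n$ terms ($c>1$).*

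**Proof:** Let $k=\lfloor\min(f(n),n)/3\rfloor$. Whenever $k\ge2$, Theorem 1 applies and gives $2^k-1\le n^{O(1)}$. So $\min(f(n),n)=O(\log n)$, and hence $f(n)=O(\log n)$. □

**Proof of the Main Theorem, part (a):** By Corollary 1, $N(q)\ge2^{\Omega(q)}$. Trying all $2^{3q}$ sets of triples therefore takes time polynomial in $N(q)$. ∎

## 5. Proper PAC Learning of $m$-term DNF Formulas

Here $G$ is an instance of vertex cover. We run the learner on a small sample, as Pitt and Valiant (1988) do. Like Pillaipakkamnatt and Raghavan, we answer its membership queries from a formula that can be written down without solving the instance.

**THEOREM 2.** *Suppose that $\mathcal D_f$ is properly learnable in the extended PAC model. Given an undirected graph with $r$ vertices, an integer $k\le r$, and an integer $n>r$ with $f(n)\ge r+k$, one can decide in randomized time $\mathrm{poly}(n)$, with one-sided error, whether the graph has a vertex cover of size at most $k$.*

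**Proof:** Let $E$ be the set of edges, and replace each edge by two opposite arcs. Then every edge is sinkless, and every sinkless set contains an edge.

Run the learner on $n$ variables with $m=r+k$, $\delta=1/4$, and $\epsilon=1/(|X(E)|+1)$. Draw its examples uniformly from $X(E)$, and use $g$ to label them and to answer membership queries. Accept if and only if, within its time bound, the learner outputs a DNF formula with at most $r+k$ terms that agrees with $g$ on $X(E)$. Since $|X(E)|=O(r^2)$, this takes time $\mathrm{poly}(n)$.

If we accept, Lemma 1 gives a vertex cover of size at most $k$. Conversely, if $W$ is such a cover, then $g\equiv g_W$ by $(\ast)$, so the target lies in $\mathcal D_{r+k,n}$. With probability at least $3/4$, the learner then returns a proper hypothesis with error at most $\epsilon$. That hypothesis makes no mistake on $X(E)$, and we accept. ∎

**Proof of the Main Theorem, part (b):** If $N(q)$ is infinite there is nothing to prove. Otherwise compute $n=N(q)$ by testing $f(j)\ge13q$ for $j=0,1,2,\dots$. Take the $3q$ triples as vertices, and join two of them when they intersect. An exact cover is an independent set of size $q$, and one exists if and only if there is a vertex cover of size at most $2q$. Since $n>3q$ and $f(n)\ge13q\ge3q+2q$, Theorem 2 applies. ∎

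**COROLLARY 2.** *In the extended PAC model, proper learning is impossible*

1. *for $n^\alpha$ terms, for every $\alpha>0$, if* $\mathrm{RP}\ne\mathrm{NP}$;
2. *for $2^{\sqrt{\log n}}$ terms, if* $\mathrm{NP}\not\subseteq\mathrm{RTIME}(n^{O(\log n)})$;
3. *for $\log^c n$ terms, for some $c$, if* $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{n^\gamma})$ *for some $\gamma>0$.*

**Proof:** Take a language in NP outside the stated class. Reduce its inputs of length $\ell$ to vertex cover instances with $r=O(\ell^d)$ vertices, for a constant $d$. In case 3, fix an integer $c>d/\gamma$. If a learner exists, apply Theorem 2 with
$$n=(2r)^{\lceil1/\alpha\rceil},\qquad n=2^{\lceil\log 2r\rceil^2},\qquad n=r+2^{\lceil(2r)^{1/c}\rceil},$$
respectively. In each case $n>r$ and $f(n)\ge2r\ge r+k$. The running times are $\ell^{O(1)}$, $\ell^{O(\log\ell)}$, and $2^{o(\ell^\gamma)}$, contradicting the choice of language. □

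## 6. Read-Thrice DNF Formulas

The Main Theorem is now proved. To recover the read-thrice results as well, we use the familiar device of replacing a variable by copies that are forced to agree (Angluin & Kharitonov, 1991; Aizenstein, Hellerstein & Pitt, 1992; Pillaipakkamnatt & Raghavan, 1996). Only the occurrences of the copies of $y$ have to be counted.

Let $2\le k\le r$. Replace $y$ by $k$ copies $y_1,\dots,y_k$, and each $x_v$ by $r+1$ copies. Call an assignment *uniform* if all copies of each variable agree, and continue to write $(S,b)$ for uniform assignments. Let $g^*$ equal $g$ on uniform assignments and $1$ elsewhere.

For $|W|=k$, form $g_W^*$ from $g_W$ by giving each occurrence of a variable its own copy. Then, for each variable with copies $z_1,\dots,z_s$, add the terms $z_1\overline z_2,\ z_2\overline z_3,\ \dots,\ z_s\overline z_1$. The added terms together accept exactly the nonuniform assignments. So $g_W^*$ is read-thrice, and $(\ast)$ holds for $g_W^*$ and $g^*$.

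Let $X^*(\mathcal S)$ consist of $X(\mathcal S)$ and the assignments obtained by flipping one $y_j$ in $(\emptyset,0)$ or in $(\emptyset,1)$.

**LEMMA 2.** *If a read-thrice DNF formula $h$ agrees with $g^*$ on $X^*(\mathcal S)$, then some set of at most $k$ vertices meets every member of $\mathcal S$.*

**Proof:** Now call a term mixed if it contains a positive copy of $y$ and a positive copy of some $x_v$. The formula $h$ rejects $(\emptyset,0)$ and $(\emptyset,1)$, but accepts each of them once $y_j$ is flipped. This gives one term containing $y_j$ and another containing $\overline y_j$, neither with a positive copy of any $x_v$. So each $y_j$ occurs in at most one mixed term, and at most $k$ terms are mixed. The second paragraph of the proof of Lemma 1 now applies. ∎

**THEOREM 3.** *Read-thrice DNF formulas are not properly learnable in the exact model. Unless* $\mathrm{RP}=\mathrm{NP}$, *they are not properly learnable in the extended PAC model either.*

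**Proof:** For the graph of Theorem 1, Lemma 2 shows that $g^*$ has no read-thrice DNF formula. The $2^k$ transversals give read-thrice targets $g_W^*$ on $O(k^2)$ variables, each differing from $g^*$ at its own single assignment. The same adversary forces $2^k-1$ queries.

For the PAC model, take a vertex cover instance with $2\le k\le r$. Run the algorithm of Theorem 2 with $g^*$ and $X^*(E)$, and require a read-thrice output in place of the bound on terms. If it accepts, Lemma 2 gives a cover of size at most $k$. Conversely, such a cover extends to a cover $W$ of size exactly $k$. Then $g^*\equiv g_W^*$ is a legal target, and the algorithm accepts with probability at least $3/4$. So a learner would put vertex cover in RP. ∎

## 7. Conclusions

One formula accounts for the limits of proper learning in both models. A circle of pairs gives an unconditional bound in the exact model, and an undirected graph gives the reduction for the PAC model.

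Theorem 1 leaves open how far polynomial-time proper exact learning extends between $\sqrt{\log n}$ and $\log n$ terms. The method also gives no bound for learners allowed polynomially larger hypotheses, since $g$ itself has only $2r$ terms.
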